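# Matched-Disturbance Thresholds of Robust Dynamic Safety Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust dynamic safety margins (RDSMs) yield robust control barrier functions from either a Lyapunov function or a contraction tube. This paper asks how large a matched disturbance can be, relative to the input bound, before every such design has an empty safe set. For controllable, non-Hurwitz, single-input linear plants without state constraints, the answer obeys a square law. The threshold is $1/\sqrt N$ for linear feedback with a quadratic Lyapunov function, and $1/N$ for infinite-horizon Euclidean tubes with arbitrary $C^1$ feedback. Here $N$ is an explicit function of the open-loop eigenvalues. For nonlinear plants with $n$ states, $m$ inputs, a constant input matrix, and drift of nonnegative divergence, no norm takes the tube threshold past $m/n$. Conversely, if the linearization is controllable, state-dependent metrics recover the whole safe set of any smooth, strict barrier function that has a compact safe set and a compatible stabilizing controller.

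## I. Introduction

Freire, Jafarpour, and Nicotra [1] proved that RDSMs are robust control barrier functions (RCBFs) and gave two ways to build them. The *Lyapunov RDSM* uses an input-to-state stability (ISS) Lyapunov function. The *trajectory RDSM* surrounds a nominal prediction with a contraction tube. In their double integrator example, the second construction stops farther from the constraint than the first, and they suggest non-Euclidean norms as a remedy.

This raises the question of whether the gap comes from tuning or from the constructions themselves. We answer it by optimizing over all designs. The performance measure is the largest ratio $\delta=d_{\max}/u_{\max}$ for which the safe set can be nonempty, when the disturbance enters through the input channel.

### A. Related Literature

Contraction tubes follow from the robustness estimates in [2], [3] and are widely used in motion planning [4]. The closest comparisons to ours are those of Zhao et al. [5] and de Jong and Lazar [6]. They show, in their respective settings, that tubes based on a quadratic dissipation inequality are no larger than tubes that bound contraction and disturbance separately. They do not determine the optimum of either class. Trodden, Maestre, and Ishii [7] give spectral conditions under which no robust control invariant set exists. Our obstructions occur where such sets do exist.

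Optimal invariant ellipsoids are usually computed by a line search over matrix inequalities or Riccati equations [8], [9]. The Lyapunov half of our Theorem 2 essentially combines that theory with the minimum-energy formula in terms of unstable poles [10]. Our optimal controllers come from the parametric Lyapunov equation [11]. The spectral sum that defines $N$ also appears in the entropy of exponential stabilization [12]. To our knowledge, the limits on contraction tubes and their exact relation to the ellipsoidal limit are new.

Metrics that are constant along the input directions appear in [13]. Duvall and Sontag [14] show that contraction under all additive inputs forces a constant metric. Converse theorems such as [15] produce a contraction metric, but do not control the size of its disturbance tube.

### B. Contributions

We prove the following, with ball-shaped input and disturbance sets.

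- If the input matrix is constant and the drift has nonnegative divergence, a trajectory RDSM needs $\delta\le m/n$, for every $C^1$ controller and every norm (Section III).
- For controllable linear plants, we compute the Euclidean tube threshold and the linear-quadratic Lyapunov threshold in two regimes: non-Hurwitz single-input plants without state constraints, and multi-input plants as the state constraints become tight. In both regimes, the first threshold is the square of the second (Section IV).
- In the single-input regime, non-Euclidean norms never beat the Lyapunov threshold. For some plants they reach it up to a constant (Section V).
- For linear plants with $\operatorname{tr}A\ge0$, the bound $m/n$ persists for Riemannian metrics that are constant along the input directions. Without that restriction on the metric, a converse to the trajectory construction holds (Section VI).

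For a controllable single-input linear plant with $\operatorname{tr}A\ge0$, such as a chain of $n$ integrators, the results are as follows.

| Construction | Threshold for $\delta$ |
|---|---|
| Tube in any norm, any $C^1$ feedback | $1/n$ |
| Tube in a metric constant along the input direction | $1/n$ |
| Quadratic Lyapunov function, linear feedback | $1/\sqrt n$ |
| Tube in a general metric, nominal contraction only | every $\delta<1$ is attained |

Section VII applies the results to the examples of [1].

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|x\|_P^2=x^\top Px$. A general norm on $\mathbb R^n$ is written $|\cdot|$, with dual norm $|\cdot|_*$ on row vectors and logarithmic norm $\mu$. The function $\mu$ is convex, bounds the real parts of the eigenvalues, and satisfies $|e^{At}x|\le e^{\mu(A)t}|x|$ for $t\ge0$ [3]. For $\|\cdot\|_P$, the inequality $\mu(A)\le-c$ means $PA+A^\top P\preceq-2cP$.

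## II. Preliminaries

The model in [1] is
$$\dot x=f(x)+g(x)u+p(x)d,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m.\tag{1}$$
We take $f\in C^1$ with $f(0)=0$, input set $\mathcal U=\{\|u\|\le1\}$, and disturbance set $\mathcal W=\{\|d\|\le\delta\}$ with $\delta>0$. The state constraint set $\mathcal X$ is compact and has the origin in its interior.

Except in Definition 3 and Theorem 6, the disturbance is *matched*:
$$\dot x=f(x)+B(u+d),\qquad\operatorname{rank}B=m.\tag{2}$$
Both examples of [1] have this form.

An RDSM has a nonempty safe set exactly when it does for some fixed reference, so we suppress the reference. For a controller $\pi\in C^1$, write $f_\pi=f+g\pi$, let $\phi_\tau$ be its flow, and let $\bar x$ be its equilibrium. The set
$$\mathcal X_\pi=\{x\in\mathcal X\mid\pi(x)\in\mathcal U\}$$
is closed.

### A. Certificates and Thresholds

Suppose $f_\pi$ is globally contractive with rate $c>0$ in the norm $|\cdot|$. Set
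$$c_d=\max_{u\in\mathcal U}|Bu|,\qquad r=c_d\delta/c.\tag{3}$$
A state $x$ is safe for the trajectory RDSM [1, Theorem 7] if, for all $\tau\ge0$, the ball with center $\phi_\tau(x)$ and radius $r(1-e^{-c\tau})$ lies in $\mathcal X_\pi$.

These balls converge to $\mathcal R=\{x\mid |x-\bar x|\le r\}$. Hence a safe state can exist only if $\mathcal R\subset\mathcal X_\pi$, and in that case $\bar x$ is safe. This motivates the following definition.

**Definition 1.** A *tube certificate* consists of a controller $\pi\in C^1$, an equilibrium $\bar x$, a norm, and a rate $c>0$, such that $\mathcal R\subset\mathcal X_\pi$ and $\mu(Df_\pi(x))\le-c$ on $\mathcal R$. It is *Euclidean* if the norm is $\|\cdot\|_P$ for some $P\succ0$.

Requiring contraction only on $\mathcal R$ strengthens our upper bounds. The certificates constructed in Sections IV and V are globally contractive.

For $f(x)=Ax$, the Lyapunov RDSM of [1, Section VI] uses $e=x-\bar x$, $\pi=\bar u-Ke$, $A_\pi=A-BK$, and $V=\|e\|_P^2$. It also uses an ISS gain $\chi$, meaning that $\dot V\le0$ whenever $V\ge\chi(\|d\|)$. Its safe set is nonempty exactly when $\{V\le\chi(\delta)\}\subset\mathcal X_\pi$. We allow any valid gain. Scaling $P$ so that $\chi(\delta)=1$ and using homogeneity gives the next definition.

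**Definition 2.** A *Lyapunov certificate* consists of such a controller and a matrix $P\succ0$ for which $\{\|e\|_P\le1\}\subset\mathcal X_\pi$ and
$$e^\top P(A_\pi e+Bd)\le0\quad\text{whenever}\quad\|d\|\le\delta\|e\|_P.\tag{4}$$

**Problem 1.** Find the suprema $\delta_T(\mathcal X)$, $\delta_E(\mathcal X)$, and $\delta_L(\mathcal X)$ of the values of $\delta$ that admit a tube, Euclidean tube, and Lyapunov certificate, respectively.

Without an argument, $\delta_T,\delta_E,\delta_L$ denote the suprema over all $\mathcal X$. These are the thresholds without state constraints.

### B. The Barrier Function Baseline

**Definition 3.** Let (1) be smooth. A smooth function $h$ is a *stabilizing strict RCBF* if $h(0)>0$, the set $\mathcal C=\{h\ge0\}$ lies in $\mathcal X$, and some smooth controller $\pi_0$ satisfies:

1. $\pi_0(0)=0$ and $\pi_0(\mathcal C)\subset\mathcal U$.
2. $Dh(x)\big(f_{\pi_0}(x)+p(x)d\big)>0$ whenever $h(x)=0$ and $d\in\mathcal W$.
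3. $Df_{\pi_0}(0)$ is Hurwitz, and every trajectory of $f_{\pi_0}$ starting in $\mathcal C$ converges to $0$.

By compactness, such a function satisfies the RCBF condition $\dot h\ge-kh$ on $\mathcal C\times\mathcal W$ for large $k$. The next result is the classical Lyapunov redesign [16].

**Proposition 1.** *Let $f(x)=Ax+B\varphi(x)$, with $(A,B)$ controllable, $\varphi$ smooth, and $\varphi(0)=0$. Then (2) has a stabilizing strict RCBF for every $\delta<1$ and every $\mathcal X$.*

*Proof.* Choose $K$ and $P\succ0$ with $P(A-BK)+(A-BK)^\top P=-I$. Let $V=\|x\|_P^2$, $y=B^\top Px$, and
$$\pi_0=-\varphi(x)-Kx-\delta y/\sqrt{\|y\|^2+\eta^2}.$$
Take $h=\ell-V$, with $\ell>0$ so small that $\mathcal C\subset\mathcal X$ and $\|\varphi(x)+Kx\|\le1-\delta$ on $\mathcal C$. This gives property 1.

Since $\|y\|^2/\sqrt{\|y\|^2+\eta^2}\ge\|y\|-\eta$, we have $\dot V\le-\|x\|^2+2\delta\eta$. This gives property 2 for small $\eta>0$. For $d=0$ we have $\dot V\le-\|x\|^2$, which gives property 3. ∎

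For these plants, any threshold below $1$ is therefore a limitation of the construction.

## III. A Volume Obstruction

A contraction of rate $c$ must shrink volume at rate $nc$. If the drift does not help, the $m$ inputs must supply all of this rate throughout the tube.

**Theorem 1.** *If $\operatorname{div}f\ge0$ on $\mathcal X$, then every tube certificate for (2) has $\delta\le m/n$.*

*Proof.* Let $\mathcal B=\{w\in\mathbb R^m\mid\|w\|\le\delta/c\}$. By (3), $\bar x+Bw\in\mathcal R$ for every $w\in\mathcal B$. Thus $\psi(w)=\pi(\bar x+Bw)$ satisfies $\|\psi\|\le1$ on $\mathcal B$. The divergence theorem gives
$$\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}\operatorname{div}\psi\;\ge\;-\frac{\operatorname{area}\partial\mathcal B}{\operatorname{vol}\mathcal B}=-\frac{mc}{\delta}.\tag{5}$$

On $\mathcal R$, every eigenvalue of $Df_\pi$ has real part at most $-c$. Hence
$$\operatorname{div}\psi=\operatorname{tr}(B\,D\pi)=\operatorname{tr}Df_\pi-\operatorname{div}f\le-nc.$$
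Comparing with (5) yields $nc\le mc/\delta$. ∎

Hamiltonian drifts have zero divergence. A frictionless mechanical system in canonical coordinates with constant force directions therefore has $\delta_T\le1/2$, even when fully actuated.

## IV. The Square Law for Linear Systems

In this section and the next, $f(x)=Ax$ and $(A,B)$ is controllable.

### A. Single-Input Factors

The upper bounds come from applying a trace argument to part of the plant. We call a matrix $L\in\mathbb R^{k\times n}$ of full row rank a *factor* if
$$LA=\hat AL+\hat b\,a^\top,\qquad LB=\hat b\,\gamma^\top,\qquad\|\gamma\|=1,$$
for some matrix $\hat A$ and vectors $\hat b,a,\gamma$. Let $\omega=\max_{x\in\mathcal X}|a^\top x|$.

**Lemma 1.** *The following hold.*

1. *A Euclidean tube certificate with rate $c$ satisfies $\delta\operatorname{tr}(\hat A+cI)\le c(1+\omega)$ for every factor.*
2. *For each Lyapunov certificate there is $c>0$ such that $\delta^2\operatorname{tr}(\hat A+cI)\le c(1+\omega)^2$ for every factor.*

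*Proof.* Choose coordinates in which $P=I$. Multiplying $L$ on the left by an invertible matrix preserves $\operatorname{tr}\hat A$, so we may assume $LL^\top=I$. Define
$$z=L^\top\hat b,\qquad\sigma(x)=\gamma^\top\pi(x)+a^\top x.$$
Then $\|z\|=\|\hat b\|=\|LB\gamma\|\le\|B\|$, and $|\sigma|\le1+\omega$ on $\mathcal X_\pi$. Differentiating $Lf_\pi=\hat ALx+\hat b\sigma$ gives
$$\operatorname{tr}\big(L(Df_\pi+cI)L^\top\big)=H+D\sigma\,z,\qquad H:=\operatorname{tr}(\hat A+cI).\tag{6}$$

For statement 1, the left side of (6) is nonpositive on $\mathcal R$, so $D\sigma\,z\le-H$ there. Since $c_d=\|B\|$, the segment $\bar x+tz$ with $|t|\le\delta/c$ lies in $\mathcal R$. Integrating along it gives $2H\delta/c\le2(1+\omega)$.

For statement 2, we use the S-lemma [17]. It states that if a quadratic form $q_0$ is nonpositive wherever $q_1\ge0$, and the form $q_1$ is positive somewhere, then $q_0+cq_1\le0$ for some $c\ge0$. Applied to (4), it gives
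$$e^\top(A_\pi e+Bd)+c\big(\|e\|^2-\|d\|^2/\delta^2\big)\le0\quad\text{for all }e,d.$$
The constant $c$ does not depend on the factor, and $c>0$ because $B\ne0$. Maximizing over $d$ yields
$$e^\top(A_\pi+cI)e+\frac{\delta^2}{4c}\|B^\top e\|^2\le0.$$

Sum this inequality over the columns $e$ of $L^\top$. By (6),
$$H+D\sigma\,z+\frac{\delta^2}{4c}\|z\|^2\le0.$$
The function $\sigma$ is affine and bounded by $1+\omega$ on a unit ball, so $\|D\sigma\|\le1+\omega$. Therefore
$$H\le(1+\omega)\|z\|-\frac{\delta^2}{4c}\|z\|^2\le\frac{c(1+\omega)^2}{\delta^2}.\qquad∎$$

**Remark 1.** The proofs of Theorem 1 and of statement 1 do not use that the center of the ball is an equilibrium. They therefore apply to the finite-horizon RDSM of [1, Proposition 2], with $\delta$ replaced by $\delta(1-e^{-cT})$ for horizon $T$.

The matching designs use the parametric Lyapunov equation [11].

**Lemma 2.** *Let $(\hat A,\hat b)$ be a controllable single-input pair. Suppose $c>0$ and all eigenvalues of $\hat A+cI$ have positive real part. Define $H=\operatorname{tr}(\hat A+cI)$ and*
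$$\hat P^{-1}=2\int_0^\infty e^{-2ct}e^{-\hat At}\hat b\hat b^\top e^{-\hat A^\top t}dt,\qquad V=\|z\|_{\hat P}^2,\qquad y=\hat b^\top\hat Pz.$$
*Then $\|\hat b\|_{\hat P}^2=H$ and $y^2\le HV$. Along $\dot z=\hat Az+\hat b(u+d)$,*
$$\begin{aligned}u=-y,\ d=0&\ \Longrightarrow\ \dot V=-2cV,\\ u=-2y&\ \Longrightarrow\ \dot V\le-2cV+d^2/2.\end{aligned}\tag{7}$$

*Proof.* The integral converges and is positive definite by controllability. Multiplying its Lyapunov equation by $\hat P$ on both sides gives
$$\hat P(\hat A+cI)+(\hat A+cI)^\top\hat P=2\hat P\hat b\hat b^\top\hat P.$$
Multiplying by $\hat P^{-1}$ and taking traces gives $\|\hat b\|^2_{\hat P}=H$. The Cauchy–Schwarz inequality then gives $y^2\le HV$. Finally, $\dot V=-2cV+2y^2+2y(u+d)$, which implies (7). ∎

### B. One Input and No State Constraints

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and define
$$N=\inf_{c>0}\frac{H(c)}c,\qquad H(c)=\sum_{i=1}^n\max\{0,\operatorname{Re}\lambda_i+c\}.$$
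The number $N$ is at least the number of eigenvalues in the closed right half-plane. Letting $c\to\infty$ shows that $N\le n$. If $\operatorname{tr}A\ge0$, then $H(c)\ge nc$ and so $N=n$.

**Theorem 2 (Square law).** *If $m=1$ and $A$ is not Hurwitz, then*
$$\delta_E=\frac1N,\qquad\delta_L=\frac1{\sqrt N}.$$

*Proof.* Given $c>0$, choose real coordinates in which $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries the eigenvalues with real part greater than $-c$. Partition $x$ and $B$ accordingly. Then $L=[I\ \ 0]$ is a factor with $\omega=0$ and $\operatorname{tr}(A_1+cI)=H(c)\ge cN$. Lemma 1 gives both upper bounds.

For the lower bounds, $H$ is continuous, so we may restrict the infimum to values of $c$ for which no eigenvalue has real part $-c$. Fix such a value. Then $A_2+cI$ is Hurwitz, if that block is present.

Apply Lemma 2 to $(A_1,B_1)$ to obtain $V_1$ and $y$. Let $V_2=\|x_2\|_{P_2}^2$, where $P_2(A_2+cI)+(A_2+cI)^\top P_2=-I$. For $u=-y$ or $u=-2y$, there is a constant $C$ such that
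$$\dot V_2\le-2cV_2+\|P_2B_2\|^2(u+d)^2\le-2cV_2+C(V_1+d^2).$$
For small $\epsilon>0$, set $V=V_1+\epsilon V_2$ and $c_\epsilon=c-\epsilon C/2$.

First take $u=-y$. The nominal closed loop is linear and satisfies $\dot V\le-2c_\epsilon V$. It is therefore contractive with rate $c_\epsilon$ in the norm $\sqrt V$, for which $c_d^2=H(c)+\epsilon\|B_2\|_{P_2}^2$. On the tube,
$$|u|\le\sqrt{H(c)}\;\frac{c_d\delta}{c_\epsilon}\longrightarrow\frac{\delta H(c)}c\qquad(\epsilon\to0).$$
Thus every $\delta<1/N$ has a Euclidean tube certificate when $\mathcal X$ is large enough.

Next take $u=-2y$. Then $\dot V\le-2c_\epsilon V+(\tfrac12+\epsilon C)d^2$, so $\chi(s)=(\tfrac12+\epsilon C)s^2/(2c_\epsilon)$ is an ISS gain. On $\{V\le\chi(\delta)\}$,
$$u^2\le4H(c)\chi(\delta)\longrightarrow\frac{\delta^2H(c)}c\qquad(\epsilon\to0).$$
Thus every $\delta<1/\sqrt N$ has a Lyapunov certificate when $\mathcal X$ is large enough. ∎

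### C. Several Inputs and Tight State Constraints

Let $\nu=\nu_1\ge\dots\ge\nu_m$ be the controllability indices of $(A,B)$.

**Theorem 3.** *For each $\mathcal X$ there is $C\ge0$ such that, for all $\varepsilon>0$,*
$$\frac1\nu\le\delta_E(\varepsilon\mathcal X)\le\frac{1+C\varepsilon}\nu,\qquad\frac1{\sqrt\nu}\le\delta_L(\varepsilon\mathcal X)\le\frac{1+C\varepsilon}{\sqrt\nu}.$$

*Proof.* The Brunovský form [18] provides row vectors $\ell_1,\dots,\ell_m$ with three properties:

- The functions $z_{j,i}=\ell_jA^{i-1}x$, for $1\le i\le\nu_j$, are coordinates on $\mathbb R^n$.
- $\ell_jA^{i-1}B=0$ for $i<\nu_j$.
- The rows $\gamma_j^\top=\ell_jA^{\nu_j-1}B$ are linearly independent.

For $k<j$, adding $t\,\ell_kA^{\nu_k-\nu_j}$ to $\ell_j$ preserves these properties and adds $t\gamma_k$ to $\gamma_j$. By Gram–Schmidt and scaling, we may take the $\gamma_j$ orthonormal. The plant becomes
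$$\dot z_j=J_jz_j+b_j\big(a_j^\top x+\gamma_j^\top(u+d)\big),$$
where $(J_j,b_j)$ is a chain of $\nu_j$ integrators and $a_j^\top=\ell_jA^{\nu_j}$.

The map $x\mapsto z_1$ is a factor with $\operatorname{tr}(J_1+cI)=\nu c$. Lemma 1 gives the upper bounds with $C=\max_{x\in\mathcal X}|a_1^\top x|$.

For the lower bounds, apply Lemma 2 to each chain with a common $c$, obtaining $V_j$ and $y_j$. Set
$$V=\sum_jV_j,\qquad u=-\sum_j\gamma_j\big(\kappa y_j+a_j^\top x\big).$$
The vector $y=(y_1,\dots,y_m)$ satisfies $\|y\|^2\le\nu cV$.

For $\kappa=1$, the closed loop is contractive with rate $c$ in the norm $\sqrt V$, and $c_d^2=\nu c$. The tube is $\{V\le\nu\delta^2/c\}$, and on it $\|y\|\le\nu\delta$.

For $\kappa=2$, we have $\dot V\le-2cV+\|d\|^2/2$. The corresponding ellipsoid is $\{V\le\delta^2/(4c)\}$, and on it $\|2y\|\le\sqrt\nu\,\delta$.

As $c\to\infty$, the integrals in Lemma 2 tend to zero, so both sets shrink to the origin. They eventually lie in $\varepsilon\mathcal X$, and the terms $a_j^\top x$ tend to zero uniformly on them. The input constraint therefore holds for large $c$ if $\nu\delta<1$ or $\sqrt\nu\,\delta<1$, respectively. ∎

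**Remark 2.** The same tube certificate works for $f(x)=Ax+B\varphi(x)$ with $\varphi\in C^1$ and $\varphi(0)=0$. It suffices to subtract $\varphi(x)$ from the controller, since this term tends to zero on the shrinking tube.

Combining Theorems 1–3 gives the following.

**Corollary 1.** *If $m=1$ and $\operatorname{tr}A\ge0$, then for every $\mathcal X$,*
$$\delta_T(\mathcal X)=\delta_E(\mathcal X)=\frac1n,\qquad\delta_L(\mathcal X)=\frac1{\sqrt n}.$$

## V. Non-Euclidean Norms

Under the hypotheses of Corollary 1, changing the norm does not raise the threshold. For other single-input plants it can, and the next result gives the order of the largest possible gain.

**Theorem 4.** *The following hold.*

1. *If $m=1$ and $A$ is not Hurwitz, then $1/N\le\delta_T\le1/\sqrt N$. Moreover, the tube of any certificate centered at the origin contains the ellipsoid of a Lyapunov certificate for the same $\delta$.*
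2. *For every power of two $n\ge2$, there is a controllable single-input plant of order $n$ with $N\ge n/2$ and $\delta_T\ge1/(4\sqrt n)$.*

*Proof.* For statement 1, the lower bound follows from Theorem 2. Given a tube certificate, let $\mathcal K$ be the convex hull of $\{-D\pi(x)\mid x\in\mathcal R\}$. This set is compact.

We claim that some $K\in\mathcal K$ has $|K|_*\le1/r$. Otherwise, strict separation gives a vector $e$ with $|e|=1$ and $Ke>1/r$ for all $K\in\mathcal K$. Then $\pi(\bar x-re)-\pi(\bar x+re)>2$, which contradicts $\pi(\mathcal R)\subset[-1,1]$.

Let $A_K=A-BK$. By convexity, $\mu(A_K)\le-c$, so $|e^{A_Kt}B|\le c_de^{-ct}$. Define
$$X=\frac{\delta^2}c\int_0^\infty e^{ct}e^{A_Kt}BB^\top e^{A_K^\top t}dt\succ0,\qquad P=X^{-1}.$$
Every row vector $\ell$ satisfies $\ell X\ell^\top\le r^2|\ell|_*^2$. Comparing support functions shows that $\{\|x\|_P\le1\}\subset\{|x|\le r\}$. In particular, $|Kx|\le1$ on this ellipsoid.

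The matrix $X$ solves $A_KX+XA_K^\top+cX=-(\delta^2/c)BB^\top$. With $y=B^\top Px$, it follows that
$$2x^\top P(A_Kx+Bd)=-c\|x\|_P^2-\frac{\delta^2}cy^2+2yd\le-c\Big(\|x\|_P^2-\frac{d^2}{\delta^2}\Big).$$
This implies (4). We have obtained a Lyapunov certificate at the origin, so $\delta\le1/\sqrt N$ by Theorem 2.

For statement 2, let $k=n/2$. The Rudin–Shapiro construction [19] gives signs $s_1,\dots,s_k\in\{\pm1\}$ such that
$$\Big|\sum_{j=1}^ks_je^{\mathrm ij\theta}\Big|\le\sqrt{2k}\quad\text{for all }\theta.$$
After a global sign change, at least half of them equal $+1$.

Identify $\mathbb R^n$ with the real trigonometric polynomials with frequencies $1,\dots,k$, under the maximum norm. Define
$$B=4\sum_{j=1}^ks_j\cos j\theta,\qquad Kx=x(0),\qquad A=\Omega\,\partial_\theta-I+BK,$$
where $\Omega>0$.

In the basis $e^{\mathrm ij\theta}$, $1\le|j|\le k$, the operator $\partial_\theta$ is diagonal with distinct eigenvalues. The entries of $B$ are $2s_{|j|}\ne0$, and those of $K$ are all $1$. Hence $(A-BK,B)$ is controllable, and so is $(A,B)$.

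First-order perturbation of simple eigenvalues shows that $A$ has eigenvalues
$$\mathrm ij\Omega-1+2s_{|j|}+O(1/\Omega).$$
For large $\Omega$, at least $n/2$ of them have positive real part. Thus $N\ge n/2$.

Finally, $\partial_\theta$ generates translations, which are isometries. The controller $u=-Kx$ therefore gives the rate $c=1$. Since $c_d\le4\sqrt n$ and $|Kx|\le|x|$, it yields a tube certificate for $\delta=1/(4\sqrt n)$. ∎

## VI. State-Dependent Metrics

We now replace the norm by a $C^1$ Riemannian metric $M(x)\succ0$. Nominal contraction with rate $c$ means
$$\partial_{f_\pi}M+M\,Df_\pi+Df_\pi^\top M\preceq-2cM.\tag{8}$$
The usual tube estimate needs only (8) and a constant $c_d$ with $\|p(x)d\|_{M(x)}\le c_d\|d\|$ [2], [4].

A *Riemannian tube certificate* is defined as in Definition 1. The set $\mathcal R$ is now the geodesic ball of radius $c_d\delta/c$ about $\bar x$, and both inequalities are required on $\mathcal R$.

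### A. Metrics Constant Along the Inputs

The contractivity assumption of [1] is imposed for all disturbance values, including those outside $\mathcal W$. For system (2), a constant disturbance adds $\partial_{Bd}M$ to the left side of (8). This term is linear in $d$, so imposing the inequality for all $x$ and $d$ forces
$$M(x+Bw)=M(x)\quad\text{for all }x,w.\tag{9}$$
This is the Killing field condition of [13]; compare [14].

**Theorem 5.** *Let $f(x)=Ax+B\varphi(x)$ with $\operatorname{div}f\ge0$ on $\mathcal X$. Every Riemannian tube certificate whose metric satisfies (9) has $\delta\le m/n$.*

*Proof.* Define $\mathcal B$ and $\psi$ as in Theorem 1. By (9), the segment from $\bar x$ to $\bar x+Bw$ has length at most $c_d\|w\|$. Hence $\bar x+Bw\in\mathcal R$ for $w\in\mathcal B$, and (5) holds.

Let $\rho=\frac12\log\det M$ and $\ell=D\rho(\bar x)$. By (9), $D\rho(\bar x+Bw)=\ell$ and $\ell B=0$. Since $f_\pi(\bar x)=0$, it follows that $\ell f_\pi(\bar x+Bw)=\ell ABw$.

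Multiply (8) by $M^{-1}/2$ and take the trace at $\bar x+Bw$. This gives
$$\ell ABw+\operatorname{div}f+\operatorname{div}\psi\le-nc.$$
The first term has zero mean on $\mathcal B$, and the second is nonnegative. Averaging and using (5) gives $nc\le mc/\delta$. ∎

### B. Stabilizing Strict RCBFs Come From Contraction Tubes

Without (9), the loss disappears. The next result holds for the general system (1), so the disturbance need not be matched.

**Theorem 6.** *Let (1) be smooth with $(Df(0),g(0))$ controllable. Let $h$ be a stabilizing strict RCBF with safe set $\mathcal C$ and controller $\pi_0$. Then there are a smooth controller $\pi$, a smooth metric $M$, and constants $c>0$ and $c_d$ such that:*

1. *$\pi=\pi_0$ near $\partial\mathcal C$, $\pi(\mathcal C)\subset\mathcal U$, and all trajectories of $f_\pi$ starting in $\mathcal C$ converge to $0$.*
2. *Inequality (8) and the bound $\|p(x)d\|_{M(x)}\le c_d\|d\|$ hold on $\mathcal C$.*
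3. *For all $x\in\mathcal C$ and $\tau\ge0$,*
$$\operatorname{dist}_M\big(\phi_\tau(x),\partial\mathcal C\big)\ge\frac{c_d\delta}c\big(1-e^{-c\tau}\big).\tag{10}$$

By (10), the contraction tube issued from any point of $\mathcal C$ stays in $\mathcal C\subset\mathcal X_\pi$. The trajectory construction with this metric therefore declares all of $\mathcal C$ safe.

*Proof.* The metric will place almost all of the distance to $\partial\mathcal C$ in a thin boundary layer.

*Step 1: The boundary layer.* By Definition 3, $\partial\mathcal C=\{h=0\}$ is a compact hypersurface, and $f_{\pi_0}$ crosses it transversally inward. For small $t_0>0$, the flow of $f_{\pi_0}$ maps $[0,3t_0)\times\partial\mathcal C$ diffeomorphically onto a neighborhood $\mathcal Z$ of $\partial\mathcal C$ in $\mathcal C$. We may assume that the closure of $\mathcal Z$ avoids the origin.

Let $\Theta$ be the time coordinate on $\mathcal Z$, so that $D\Theta\,f_{\pi_0}=1$. On $\partial\mathcal C$ we have $D\Theta=Dh/(Dh\,f_{\pi_0})$. Applying the strict inequality of Definition 3 to $d$ and $-d$ gives $|D\Theta\,p\,d|<1$ there. After reducing $t_0$, compactness gives a constant $\theta<1$ with
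$$|D\Theta(x)\,p(x)d|\le\theta\quad\text{on }\mathcal Z\times\mathcal W.\tag{11}$$
Fix $c$ so large that $1-e^{-ct_0}>\theta$.

*Step 2: A fast linearization.* We modify $\pi_0$ near the origin, in the spirit of [20]. Let $A_0=Df_{\pi_0}(0)$ and $B_0=g(0)$. This pair is controllable, so there is $K_1$ for which $A_0-B_0K_1+cI$ is Hurwitz. Set $K_0=0$.

For $i=0,1$, choose $X_i\succ0$ such that $(A_0-B_0K_i)X_i$ has negative definite symmetric part. For $s\in[0,1]$, define
$$X_s=(1-s)X_0+sX_1,\qquad K_s=sK_1X_1X_s^{-1}.$$
Then $(A_0-B_0K_s)X_s$ is a convex combination of its endpoint values. Hence there is $\alpha>0$ such that
$$2x^\top X_s^{-1}(A_0-B_0K_s)x\le-\alpha\|x\|^2\quad\text{for all }x\text{ and }s.$$

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\eta,\varrho>0$, set
$$s(x)=\zeta\big(\eta\log(\varrho/\|x\|)\big),\qquad s(0)=1,\qquad\pi(x)=\pi_0(x)-K_{s(x)}x.$$
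This controller is smooth and equals $\pi_0$ for $\|x\|\ge\varrho$.

On the unit ball we have $f_\pi=(A_0-B_0K_{s(x)})x+O(\|x\|^2)$ and $\|Ds\|=O(\eta/\|x\|)$. Thus $V=x^\top X_{s(x)}^{-1}x$ satisfies
$$\dot V\le-(\alpha-C\eta-C\|x\|)\|x\|^2,$$
with $C$ independent of $\eta$ and $\varrho$. Fix $\eta$ and a ball about the origin, contained in $\mathcal C\setminus\mathcal Z$, on which $\dot V\le-\alpha\|x\|^2/2$.

The function $V$ lies between two fixed positive multiples of $\|x\|^2$. For small $\varrho$, trajectories starting in $\{\|x\|\le\varrho\}$ therefore stay in that ball and converge to $0$. Small $\varrho$ also ensures $\pi(\mathcal C)\subset\mathcal U$. Any other trajectory from $\mathcal C$ follows $f_{\pi_0}$ until it reaches $\{\|x\|\le\varrho\}$. This proves statement 1.

*Step 3: The metric.* The origin is asymptotically stable, so convergence is uniform on the compact invariant set $\mathcal C$. Near the origin, $\mu(Df_\pi)\le-c'$ for some $c'>c$ in a suitable Euclidean norm. Hence $\|D\phi_t\|=O(e^{-c't})$ uniformly on $\mathcal C$.

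Choose $S>0$ with $\|D\phi_S\|\le e^{-cS}$ on $\mathcal C$. As in standard converse theorems [15], define
$$M_0(x)=\int_0^Se^{2ct}D\phi_t(x)^\top D\phi_t(x)\,dt\succ0.$$
For $M_0$, the left side of (8) equals $-2cM_0+e^{2cS}D\phi_S^\top D\phi_S-I$. So $M_0$ satisfies (8) on $\mathcal C$.

Next, let $\beta$ be smooth and nonincreasing, equal to $1$ on $[0,t_0]$ and to $0$ on $[2t_0,\infty)$. Put $q(t)=e^{-ct}\beta(t)$, so that $0\le q\le1$ and $q'\le-cq$. Define
$$\Psi(x)=\int_0^{\Theta(x)}q(t)\,dt\ \text{ on }\mathcal Z,\qquad\Psi(x)=\int_0^\infty q(t)\,dt\ \text{ on }\mathcal C\setminus\mathcal Z.$$
This function is smooth. Let $M_1=D\Psi^\top D\Psi$.

Since $D\Theta\,f_\pi=1$ on $\mathcal Z$, the left side of (8) for $M_1$ equals
$$2q(\Theta)q'(\Theta)\,D\Theta^\top D\Theta\preceq-2cM_1.$$
Outside $\{\Theta\le2t_0\}$, the matrix $M_1$ vanishes. Therefore $M=M_1+\epsilon M_0$ is a metric satisfying (8) on $\mathcal C$ for every $\epsilon>0$. Extend it smoothly to $\mathbb R^n$.

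Let $c_d$ be the smallest constant for which the bound in statement 2 holds. By (11), $(c_d\delta)^2\le\theta^2+O(\epsilon)$. We can thus choose $\epsilon$ so that
$$c_d\delta\le1-e^{-ct_0}.\tag{12}$$

*Step 4: Distance to the boundary.* The function $\Psi$ vanishes on $\partial\mathcal C$, and $D\Psi^\top D\Psi\preceq M$. Hence $\operatorname{dist}_M(\cdot,\partial\mathcal C)\ge\Psi$ on $\mathcal C$.

A trajectory starting in $\mathcal C$ lies in the interior of $\mathcal C$ at all positive times. Consequently, either $\phi_\tau(x)\notin\mathcal Z$ or $\Theta(\phi_\tau(x))\ge\tau$. In both cases,
$$\Psi(\phi_\tau(x))\ge\int_0^\tau q\,dt\ge\frac{1-e^{-c\min\{\tau,t_0\}}}c\ge\frac{(1-e^{-ct_0})(1-e^{-c\tau})}c.$$
Together with (12), this proves (10). ∎

**Corollary 2.** *Let the plant be as in Proposition 1, with $\operatorname{div}f\ge0$ on $\mathcal X$. For every $\delta$ with $m/n<\delta<1$, a Riemannian tube certificate exists, but none satisfies (9).*

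*Proof.* Apply Proposition 1 and Theorem 6, and let $\tau\to\infty$ in (10) with $x=0$. The second claim is Theorem 5. ∎

## VII. Examples

### A. Double Integrator

The first example of [1] is $\ddot x=u+d$ with $|u|\le20\ \mathrm{m/s^2}$. By Corollary 1, the infinite-horizon trajectory RDSM has an empty safe set for every controller and every norm once $d_{\max}>10\ \mathrm{m/s^2}$. A Lyapunov RDSM with linear feedback exists for all $d_{\max}<10\sqrt2\ \mathrm{m/s^2}$. An RCBF exists for all $d_{\max}<20\ \mathrm{m/s^2}$.

The designs of Lemma 2 are
$$P=\begin{bmatrix}4c^3&2c^2\\2c^2&2c\end{bmatrix},\qquad u=-\kappa\,(2c^2x+2c\dot x),$$
with $\kappa=1$ for the tube and $\kappa=2$ for the ellipsoid. The rate $c$ only has to be large enough to meet the state constraints.

### B. Inverted Pendulum

The second example of [1] is $\ddot\theta=(g_a/L)\sin\theta+u+d$ with $|u|\le600\ \mathrm{deg/s^2}$. Its drift has zero divergence and its nonlinearity is matched. By Theorem 1 and Remark 2, the tube threshold is exactly $300\ \mathrm{deg/s^2}$. By Proposition 1 and Theorem 6, a state-dependent metric certifies every $d_{\max}<600\ \mathrm{deg/s^2}$.

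## VIII. Conclusion

For matched disturbances, the gap between the two RDSM constructions survives optimization over all designs. In the two linear regimes studied here, the Euclidean tube threshold is the square of the linear-quadratic Lyapunov threshold. For single-input linear plants with $\operatorname{tr}A\ge0$, the tube threshold stays at $1/n$ under nonlinear feedback, non-Euclidean norms, and metrics constant along the input direction. Metrics that vary along that direction remove the loss.

Two cases are not settled here: the exact multi-input thresholds without state constraints, and metrics required to contract for every $d\in\mathcal W$ but not for larger disturbances.

## References

[1] V. Freire, S. Jafarpour, and M. M. Nicotra, "Robust dynamic safety margins are robust control barrier functions," arXiv:2610.37900, 2026.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

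[3] F. Bullo, *Contraction Theory for Dynamical Systems*. Kindle Direct Publishing, 2026.

[4] S. Singh, A. Majumdar, J.-J. Slotine, and M. Pavone, "Robust online motion planning via contraction theory and convex optimization," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2017.

[5] P. Zhao, A. Lakshmanan, K. Ackerman, A. Gahlawat, M. Pavone, and N. Hovakimyan, "Tube-certified trajectory tracking for nonlinear systems with robust control contraction metrics," arXiv:2109.04453.

[6] T. O. de Jong and M. Lazar, "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738, 2026.

[7] P. Trodden, J. M. Maestre, and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630, 2025.

[8] J. Abedor, K. Nagpal, and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

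[9] A. Peregudin and I. Furtat, "New dualities in linear systems and optimal output control under bounded disturbances," arXiv:2302.09413, 2023.

[10] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[11] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[12] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," *SIAM J. Control Optim.*, vol. 50, 2012.

[13] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[14] A. Duvall and E. Sontag, "Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs," arXiv:2310.03241, 2023.

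[15] P. Giesl, "Converse theorems on contraction metrics for an equilibrium," *J. Math. Anal. Appl.*, vol. 424, 2015.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice-Hall, 2002.

[17] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Rev.*, vol. 49, 2007.

[18] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[19] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[20] S. Benachour, H. Stein Shiromoto, and V. Andrieu, "Locally optimal controllers and globally inverse optimal controllers," *Automatica*, vol. 50, 2014.
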